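# Finding the Homotopy Type of the Solution Set of Regular Nonlinearly Constrained Systems from Their Convex Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch and bound methods for systems of nonlinear equations and inequalities build a convex relaxation in every rectangle of a partition. It is asked here whether the union of the relaxed regions has the shape of the solution set. The functions are assumed to be twice continuously differentiable, with a known bound on their Hessians, and the $N$ variables range over a compact convex set. If every solution satisfies Robinson's constraint qualification, then the union of the αBB regions on a fine enough uniform dyadic grid deformation retracts onto the solution set. This can fail at a singular solution, and also on a nonuniform partition. The second failure is repaired by a continuous hierarchical underestimator, which leads to an adaptive procedure. It stops exactly when all solutions are regular, and returns a simplicial complex homotopy equivalent to the solution set. Over a rational polytope it needs only approximate function values and linear programs. If the Hessian bound has a factor two to spare, its number of evaluations on each system is optimal among deterministic procedures that use pointwise queries, up to $(2N)^{O(N)}$ times the number of subdivision levels. After a uniformly distributed affine perturbation of the constraints, the expected number of subdivisions is finite, and polynomial in the problem parameters for fixed $N$.

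**Keywords:** Global optimization, nonlinear systems of equations, convex relaxation, homotopy type

## 1. Introduction

A constrained system with fewer equations than variables usually has a continuum of solutions. Maranas and Floudas [14] include such systems in their method for finding all solutions. They replace the constraints in each rectangle by convex underestimators, discard the rectangle if the relaxed region is empty, and otherwise bisect it until it is small. The surviving rectangles enclose the solution set. They do not certify how many pieces it has, whether a piece has a hole, or whether a given cluster contains a solution at all. Much of the existing work on these questions belongs to one of three classes: (i) root isolation, (ii) meshing of implicitly defined sets, and (iii) methods for polynomial systems.

Root isolation methods treat square systems. Interval Newton methods [18] and tests based on Miranda's theorem [22] prove that a rectangle contains exactly one regular root. Related tests verify feasibility in constrained global optimization [10]. They do not describe a solution set of positive dimension.

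Meshing methods construct a piecewise linear set isotopic to the solution set. The adaptive algorithm of Plantinga and Vegter [19] treats one equation in two or three variables. It was extended to hypersurfaces in any dimension in [11], and the smoothed cost of its subdivision phase on polynomials was bounded in [7]. Boissonnat and Wintraecken [5] treat any dimension and codimension, including boundaries. They assume linearly independent gradients and a triangulation that is fine enough in terms of global bounds. For sets defined by inequalities, Delanoue, Jaulin and Cottenceau [8] certify the homotopy type through covers by star-shaped pieces.

For polynomial systems, Bürgisser, Cucker and Lairez [6] compute homology from a union of balls, provided that the constraints meet transversally. An adaptive variant appears in [13]. These methods, like the symbolic ones, rely on the algebraic form of the constraints.

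The approach taken here uses the relaxed regions themselves. Since they are convex, the homotopy type of their union follows from convex feasibility problems. The question is whether it is the right homotopy type, and how this can be recognized after finitely many steps. Theorems 1 and 2 and the examples of Section 7 answer this question.

The answer leads to the adaptive procedure of Theorem 5. Its conclusion is weaker than isotopy, but it covers $C^2$ equations and inequalities in any dimension and codimension. It needs a Hessian bound, but neither a bound on the conditioning nor linear independence of the active inequalities. Theorems 6 and 7 estimate its cost. To our knowledge, no earlier procedure for this class of systems has been shown to stop on exactly the regular ones, or to be nearly optimal on individual systems.

The closest qualitative result is that of Guddat, Jongen and Rückmann [12]: a compact feasible set is topologically stable under smooth perturbations exactly when the Mangasarian–Fromovitz condition holds. It does not apply to relaxations, which are nonsmooth across the partition and turn each equation into a slab that is pinched at the grid points. The problem is stated precisely in the next section.

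## 2. Problem Description

After scaling, the variables lie in $X=[0,1]^N$. The constraints that need no relaxation define a nonempty compact convex set $\Omega\subseteq X$. The system is

$$h_j(x)=0\quad (j=1,\dots,m),\qquad g_k(x)\le 0\quad (k=1,\dots,p),\qquad x\in\Omega, \tag{S}$$

with $0\le m\le N$ and $m+p\ge1$. Its solution set is denoted by $Z$. We write $f=(h,g)$ and let $c_i$ run through the functions $h_j,-h_j,g_k$, so that $Z=\{x\in\Omega: c_i(x)\le0\ \forall i\}$. A *$t$-solution* of a system is a point of $\Omega$ that violates no constraint by more than $t$.

The functions are $C^2$ on $X$, and a number $\alpha>0$ is known with

$$\|\nabla^2f_i(x)\|\le2\alpha\qquad\text{for all } i \text{ and all } x\in X. \tag{1}$$

Here $\|\cdot\|$ is the spectral norm, and $|\cdot|$ will be the Euclidean norm. The linearization $c[x](y)=c(x)+\nabla c(x)\cdot(y-x)$ of any constraint function then satisfies

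$$|c(y)-c[x](y)|\le\alpha|y-x|^2. \tag{2}$$

For a rectangle $B=[x^L,x^U]$ let $q_B(x)=\sum_j(x_j-x_j^L)(x_j^U-x_j)$. The αBB relaxation [2], [14] of (S) in $B$ is the convex problem

$$\min\ s\quad\text{subject to}\quad c_i(x)-\alpha q_B(x)\le s\ \ \forall i,\qquad x\in B\cap\Omega. \tag{R}$$

The points that are feasible with $s=0$ form the *relaxed region* $R_B\supseteq Z\cap B$.

A *multiplier* is a vector $\lambda\in\mathbb R^{m+p}$ with $\max_i|\lambda_i|=1$ whose entries for the inequalities are nonnegative. A solution $x$ is *singular* if some multiplier satisfies

$$\lambda_if_i(x)=0\ \ \forall i,\qquad \sum_i\lambda_i\nabla f_i(x)\cdot(y-x)\ge0\ \ \forall y\in\Omega. \tag{3}$$

The system is *regular* if it has no singular solution. This is Robinson's constraint qualification [21], which in the interior of $\Omega$ is the Mangasarian–Fromovitz condition. It allows any number of active inequalities, as at the apex of a pyramid. With $m>N$ every solution would be singular, which is why that case is left out.

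The *cubes of level $\ell$* are the closed cubes of the uniform partition of $X$ with side $\delta_\ell=2^{-\ell}$. Their tolerance is

$$\epsilon_\ell=N\alpha\delta_\ell^2 .$$

The subscript is dropped when one cube is under discussion. The *parent* of a cube is the cube of the previous level that contains it. For a cube $A$, the union of the cubes of the same level that meet $A$ is denoted by $A^+$. It is a rectangle of diameter at most $3\sqrt N\delta$. All constants implied by $O(\cdot)$ are absolute.

## 3. Homotopy Type of the Relaxed Regions

### 3.1. Certified Cubes

Let $A$ be a cube and put $\eta=32N\epsilon$. Its *shifted systems* are

$$h(y)=m\eta u,\qquad g_k(y)\le-\eta\ \ \forall k,\qquad y\in\Omega,$$

where $u$ runs through the $2m$ signed coordinate vectors of $\mathbb R^m$. If $m=0$ there is one shifted system, which has only inequalities. The cube is *certified* if every shifted system has a $2\epsilon$-solution in $A^+$.

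Tightening right-hand sides is a known way of producing feasible points [16]. Here it shows that all linearizations of (S) near $A$ are solvable with room to spare.

**LEMMA 1** *Let $A$ be certified, let $x\in A^+$, and put $\beta=21N\epsilon$.*

*(i) For each $w\in[-\beta,\beta]^m$ there is $y'\in A^+\cap\Omega$ with $h[x](y')=w$ and $g_k[x](y')\le-\beta$ for all $k$.*

*(ii) Let $b_i\ge0$ and $r>0$, and let $y\in\Omega$ satisfy $c_i[x](y)\le b_i+r$ for all $i$. Put $t=r/(r+\beta)$. Then there is $y'\in A^+\cap\Omega$ with $c_i[x]\big((1-t)y+ty'\big)\le b_i$ for all $i$.*

**Proof:** (i) Let $y_u$ be the $2\epsilon$-solutions of the shifted systems. By (2), the linearization error on $A^+$ is at most $9\epsilon$. Hence

$$\|h[x](y_u)-m\eta u\|_\infty\le11\epsilon,\qquad g_k[x](y_u)\le-\eta+11\epsilon\le-\beta .$$

This settles the case $m=0$. Otherwise, for every $\mu\in\mathbb R^m$,

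$$\max_u\ \mu\cdot h[x](y_u)\ \ge\ m\eta\|\mu\|_\infty-11\epsilon\|\mu\|_1\ \ge\ \beta\|\mu\|_1\ \ge\ \mu\cdot w .$$

So $w$ is a convex combination of the vectors $h[x](y_u)$. The same combination of the $y_u$ is the required point.

(ii) The bounds $b_i$ for $h_j$ and $-h_j$ define an interval $I_j\ni0$ of permitted values of $h_j[x]$. Write $h[x](y)=a+d$ with $a_j\in I_j$ and $|d_j|\le r$, and apply (i) with $w=-\beta d/r$. Since $t\beta=(1-t)r$, the value of $h[x]$ at $(1-t)y+ty'$ is $(1-t)a$, which is permitted. For an inequality with bound $b$, the value there is at most $(1-t)(b+r)-t\beta\le b$. ■

The next theorem applies to any underestimators whose errors are small and vary slowly. Its proof uses Robinson's Newton iteration for inequalities [20], with a tolerance that is gradually removed.

**THEOREM 1** *Let $\hat c_i\le c_i$ be continuous on $X$, let $e_i=c_i-\hat c_i$, and let*

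$$R=\{x\in\Omega:\hat c_i(x)\le0\ \ \forall i\}.$$

*Suppose that $R$ is covered by finitely many certified cubes, and that for each such cube $A$,*

$$e_i(x)\le\epsilon,\qquad |e_i(x)-e_i(y)|\le3\sqrt N\,\frac{\epsilon}{\delta}\,|x-y|\qquad\forall i,\ \forall x,y\in A^+. \tag{4}$$

*Then $Z$ is a strong deformation retract of $R$.*

**Proof:** For $x\in\Omega$ and $\tau\in[0,1]$ define

$$r(x,\tau)=\max\Big\{0,\ \max_i\big(c_i(x)-\tau e_i(x)\big)\Big\},$$

$$C(x,\tau)=\{y\in\Omega: c_i[x](y)\le\tau e_i(x)\ \ \forall i\}.$$

When the compact convex set $C(x,\tau)$ is nonempty, let $T(x,\tau)$ be its point nearest to $x$. These definitions refer to no cube.

Fix one of the certified cubes $A$, and let $x\in A^+\cap\Omega$. If $r=r(x,\tau)=0$, then $T(x,\tau)=x$. Otherwise Lemma 1(ii) applies with $y=x$. In both cases $T(x,\tau)$ exists, and

$$|T(x,\tau)-x|\le3\sqrt N\delta\,\frac r\beta=\frac{\delta r}{7\sqrt N\epsilon}. \tag{5}$$

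The map $T$ is continuous on $(A^+\cap\Omega)\times[0,1]$. To see this, let $(x_n,\tau_n)\to(x,\tau)$ in this set and put $y=T(x,\tau)$. The amount by which $y$ violates the constraints of $C(x_n,\tau_n)$ tends to zero. Lemma 1(ii) therefore gives $y_n\in C(x_n,\tau_n)$ with $y_n\to y$. Any cluster point of $T(x_n,\tau_n)$ lies in $C(x,\tau)$, at distance at most $\lim|y_n-x_n|=|y-x|$ from $x$. It must equal $y$.

Suppose that $r\le\epsilon$ and that $y=T(x,\tau)$ lies in $A^+$. Then (2), (4) and (5) give

$$r(y,\tau)\le\alpha|y-x|^2+3\sqrt N\frac\epsilon\delta|y-x|\le\frac r{49}+\frac{3r}7\le\frac r2. \tag{6}$$

Now start from $x_0\in R\cap A$ and iterate $x_{n+1}=T(x_n,\tau)$. Since $c_i(x_0)\le e_i(x_0)\le\epsilon$, we have $r(x_0,\tau)\le\epsilon$. By induction from (5) and (6),

$$r(x_n,\tau)\le2^{-n}\epsilon,\qquad|x_{n+1}-x_n|\le2^{-n}\delta/7 .$$

In particular, all iterates stay within $2\delta/7$ of $x_0$, and hence in $A^+$. They converge uniformly to a point $H(x_0,\tau)$, so $H$ is continuous on $(R\cap A)\times[0,1]$.

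The iteration does not depend on $A$, and finitely many closed cubes cover $R$. Therefore $H$ is continuous on $R\times[0,1]$. At the point $H(x_0,\tau)$ we have $c_i\le\tau e_i\le e_i$. This point thus lies in $R$, and in $Z$ if $\tau=0$. Finally, if $\tau=1$ or $x_0\in Z$, then $r(x_0,\tau)=0$ and $H(x_0,\tau)=x_0$. ■

### 3.2. Uniform Partitions

It remains to see when cubes are certified. A cube $A$ is called *critical* if it contains an $\epsilon$-solution of (S) while some shifted system has no $\epsilon$-solution in $A^+$. Such a cube contains a nearly singular point.

**LEMMA 2** *Let $A$ be critical and put $\Gamma=100N^3\alpha$. There are an $\epsilon$-solution $x\in A$ and a multiplier $\lambda$ with at most $N+1$ nonzero entries such that, with $\xi=\sum_i\lambda_i\nabla f_i(x)$,*

$$\lambda\cdot f(x)\ge-\Gamma\delta^2,\qquad|\lambda_if_i(x)|\le\Gamma\delta^2\quad\forall i, \tag{7}$$

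$$\xi\cdot(y-x)\ge-\Gamma\delta\max\{\delta,|y-x|\}\quad\forall y\in\Omega. \tag{8}$$

**Proof:** Let $x\in A$ be an $\epsilon$-solution, and let $b$ be the right-hand side of a shifted system with no $\epsilon$-solution in $A^+$. On $Y=\{y\in\Omega:\|y-x\|_\infty\le\delta\}\subseteq A^+$ the linearization error is at most $\epsilon$. Hence the linearization at $x$ of that shifted system has no solution in $Y$.

By Helly's theorem, at most $N+1$ of its constraints are already inconsistent on $Y$. Separate the compact convex image of $Y$ under these constraints from their closed convex set of permitted values. This gives a multiplier supported on them with

$$\lambda\cdot f(x)+\xi\cdot(y-x)\ \ge\ \lambda\cdot b\ \ge\ -(m+N+1)\eta\ \ge\ -96N^2\epsilon\qquad\forall y\in Y.$$

Each term $\lambda_if_i(x)$ is at most $\epsilon$, and $\Gamma\delta^2=100N^2\epsilon$. Taking $y=x$ gives (7). The same inequality gives $\xi\cdot(y-x)\ge-\Gamma\delta^2$ on $Y$. For $y\in\Omega\setminus Y$, apply this bound to $x+\delta(y-x)/\|y-x\|_\infty\in Y$ to obtain (8). ■

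**LEMMA 3** *A regular system has only finitely many critical cubes. A cube that contains a singular solution is critical and is not certified.*

**Proof:** If there are critical cubes of arbitrarily high level, the pairs $(x,\lambda)$ of Lemma 2 have a cluster point as $\delta\to0$. By (7) and (8), it consists of a solution and a multiplier satisfying (3).

Next let $x\in A$ be a solution satisfying (3), and suppose that $A$ is certified. Lemma 1(i) with $w_j=-\beta\operatorname{sign}\lambda_j$ gives $y'\in\Omega$ with $\lambda\cdot f[x](y')<0$, contrary to (3). So $A$ is not certified. Since it contains a solution, it is critical. ■

**THEOREM 2** *If (S) is regular, then for all sufficiently large $\ell$ the set $Z$ is a strong deformation retract of the union of the αBB regions $R_B$ over the cubes $B$ of level $\ell$.*

**Proof:** The functions $\alpha q_B$ agree on common faces. They define a continuous error $e$ on $X$ with $0\le e\le\epsilon/4$ and Lipschitz constant $\alpha\sqrt N\delta$, so (4) holds. A cube that meets the union contains an $\epsilon$-solution. For large $\ell$ it is not critical, by Lemma 3, and is therefore certified. Theorem 1 applies. ■

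For $m=N$, the solutions of a regular system are isolated. Each connected component of the union then contains exactly one solution and is contractible.

Theorem 2 also holds when the constraints are sums of bilinear and $C^2$ univariate terms, each replaced by its convex envelope as in [1], [14]. On a uniform grid the error of each envelope is continuous. Its size is at most a constant times $\delta^2$, and its Lipschitz constant is at most a constant times $\delta$. The same proof applies once $\alpha$ is fixed large enough.

## 4. Convex Lower Bounding on Nonuniform Partitions

When neighboring cubes differ in size, their underestimators disagree on the common face. Example 2 below shows that this can create false components. The remedy is to write the underestimator in a hierarchical basis, as is done for finite elements [23], and to keep only some of the terms.

Cut each cube of level $k$ into $N!$ *simplices of level $k$*, according to the order of the coordinates measured from its lowest corner. This is Freudenthal's triangulation [9]. It is cut out by the hyperplanes $x_i\in\delta_k\mathbb Z$ and $x_i-x_j\in\delta_k\mathbb Z$, so each level refines the previous one. Its vertex set is $V_k=X\cap\delta_k\mathbb Z^N$. For $v\in V_k$, let $\Lambda_{k,v}$ be the function that is affine on each simplex of level $k$, equals $1$ at $v$, and vanishes at the other vertices.

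A *hierarchy* for a constraint function $c$ is a sequence $c^0,c^1,\dots$ of continuous functions on $X$ with the following properties.

**Property 1** $c^0$ is convex on each simplex of level $0$.

**Property 2** $d^k=c^k-c^{k-1}$ is affine on each simplex of level $k$, and $0\le d^k\le3\epsilon_k$.

**Property 3** $c^k\to c$ pointwise.

It follows that $c^\ell$ is convex on each simplex of level $\ell$, and that

$$0\le c-c^\ell\le\sum_{k>\ell}3\epsilon_k=\epsilon_\ell. \tag{9}$$

Two hierarchies will be used.

*The αBB hierarchy.* Put $c^k=c-\alpha q_B$ on each cube $B$ of level $k$. Direct calculation gives

$$d^k(x)=\alpha\delta_k\sum_j\operatorname{dist}(x_j,\delta_{k-1}\mathbb Z),$$

which is affine on each cube of level $k$ and lies in $[0,\epsilon_k]$. Properties 1 and 3 are immediate.

*The interpolation hierarchy.* Let $c^k$ be affine on each simplex of level $k$, with any vertex values such that

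$$0.4\,\epsilon_k\le c(v)-c^k(v)\le0.6\,\epsilon_k\qquad\forall v\in V_k.$$

Only approximate values of $c$ are needed, and they can be taken rational. Each $v\in V_k$ either lies in $V_{k-1}$ or is the midpoint of an edge of level $k-1$. In the second case, by (2), $c(v)$ differs from the mean of $c$ at the endpoints by at most $\epsilon_k$. In both cases

$$0=(-1-0.6+1.6)\,\epsilon_k\le d^k(v)\le(1-0.4+2.4)\,\epsilon_k=3\epsilon_k .$$

This proves Property 2, and the other two are again immediate.

A *tree* is a finite set $\mathcal S$ of cubes that contains the parents of its members. Its *leaves* are the cubes outside $\mathcal S$ whose parent is in $\mathcal S$; the empty tree has the single leaf $X$. The leaves partition $X$. Let $\mathcal S^+$ consist of all cubes that meet a member of $\mathcal S$ of their own level. It is again a tree, with at most $3^N|\mathcal S|$ members.

Let $D_k$ be the union of the cubes of level $k$ in $\mathcal S^+$, and define

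$$\hat c=c^0+\sum_{k\ge1}\ \sum_{v\in V_k\cap D_{k-1}}d^k(v)\,\Lambda_{k,v}. \tag{10}$$

Put $\mathcal T=(\mathcal S^+)^+$. A *cell* is a simplex contained in a leaf of $\mathcal T$ of the same level.

**THEOREM 3** *For any hierarchy and any tree $\mathcal S$, the function (10) is a continuous underestimator of $c$, and:*

*(i) $\hat c$ is convex on each cell, and affine there for the interpolation hierarchy;*

*(ii) if $A$ is a leaf of $\mathcal S$ of level $\ell$, then $\hat c\ge c^\ell$ on $A^+$, and $c-\hat c$ satisfies (4).*

**Proof:** The sum (10) is finite, so $\hat c$ is continuous. By Properties 2 and 3,

$$c-\hat c=\sum_{k\ge1}\ \sum_{v\in V_k\setminus D_{k-1}}d^k(v)\,\Lambda_{k,v}\ \ge\ 0. \tag{11}$$

(i) Let $B$ be a leaf of $\mathcal T$ of level $\ell$. Suppose that a term of (10) with $k>\ell$ is nonzero somewhere on $B$. Then its vertex $v$ lies in $B\cap D_{k-1}$. A cube of level $k-1$ inside $B$ that contains $v$ therefore belongs to $\mathcal T$. This forces $B\in\mathcal T$, a contradiction. The terms with $k\le\ell$ are affine on the cells of $B$, and (i) follows.

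(ii) For $1\le k\le\ell$, the ancestor of $A$ of level $k-1$ is in $\mathcal S$, so $A^+\subseteq D_{k-1}$. The terms of (11) with $k\le\ell$ therefore vanish on $A^+$. Consequently, on $A^+$,

$$c-\hat c\le\sum_{k>\ell}d^k=c-c^\ell\le\epsilon_\ell .$$

The inner sum of (11) at level $k$ has vertex values in $[0,3\epsilon_k]$. On a simplex of level $k$, each of its partial derivatives is a difference of two vertex values divided by $\delta_k$. Its Lipschitz constant is thus at most $3\sqrt N\epsilon_k/\delta_k$. Summing over $k>\ell$ gives $3\sqrt N\epsilon_\ell/\delta_\ell$. ■

Apply (10) to every $c_i$, and let $R=\{x\in\Omega:\hat c_i(x)\le0\ \forall i\}$. Let $\mathcal P$ be the set of those faces of cells, the cells included, that meet $R$. Membership in $\mathcal P$ is a convex feasibility problem. Let $K$ be the simplicial complex whose simplices are the chains of $\mathcal P$ under inclusion.

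The *nerve* of a finite cover is the complex of its subfamilies with nonempty intersection. Two forms of the nerve theorem [4] are needed. A finite union of compact convex sets is homotopy equivalent to their nerve. The same holds for a finite simplicial complex covered by subcomplexes whose nonempty intersections are all contractible.

**THEOREM 4** *$K$ is homotopy equivalent to $R$. The number of faces of cells and the number of simplices of $K$ are at most $(2N)^{O(N)}(1+|\mathcal S|)$.*

**Proof:** Consider a nonempty intersection $F$ of cells, and let $\sigma$ be one of highest level among them. The others are subcomplexes of the triangulation of that level. Thus $F$ is a convex union of faces of $\sigma$, and so it is a face of $\sigma$.

For each cell $\sigma$, let $K_\sigma$ consist of the chains whose members lie in $\sigma$. These subcomplexes cover $K$. An intersection of several $K_\sigma$ consists of the chains in the corresponding intersection $F$ of cells. It is a cone with apex $F$ if $F$ meets $R$, and is empty otherwise. The cover of $K$ by the $K_\sigma$ and the convex cover of $R$ by the sets $R\cap\sigma$ therefore have the same nerve. This proves the first claim.

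For the count, we show that leaves of $\mathcal T$ that meet differ by at most one level. This is the usual balancing of a tree [17]. Let $Q\in\mathcal T$ have level $k\ge1$, so that it meets some $Q'\in\mathcal S^+$ of level $k$. A cube of level $k-1$ that meets $Q$ is at $\ell_\infty$-distance less than $\delta_{k-1}$ from the parent of $Q'$. It therefore meets that parent, and lies in $\mathcal T$. Taking $Q$ to be the parent of a leaf shows that the leaf cannot meet a leaf two or more levels coarser.

It follows that a chain inside a cell $\sigma$ of level $\ell$ is the union of two chains. One consists of faces of $\sigma$. The other consists of faces of one of the $2^N$ simplices of level $\ell+1$ in $\sigma$. An $N$-simplex has at most $(N+2)^{N+1}$ chains of faces, so $K_\sigma$ has at most $2^N(N+2)^{2N+2}$ simplices. Finally, there are at most $N!\,(1+18^N|\mathcal S|)$ cells. ■

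## 5. Procedure for Finding the Homotopy Type

### 5.1. Description

The procedure keeps the fathoming rule of [14], which discards a cube whose relaxation is infeasible. The size tolerance is replaced by a second rule: a cube is left undivided once the relaxations of all its shifted systems have a small optimal slack.

Every test splits into convex feasibility problems, one for each simplex involved. With the αBB hierarchy these problems are assumed to be decided exactly. With the interpolation hierarchy, a rational $\alpha$ and a rational polytope $\Omega$, they are rational linear programs, so no such assumption is needed.

### 5.2. Algorithmic Steps

**STEP 0** – *Initialization*

Choose a hierarchy for each $c_i$. Set $\mathcal S=\emptyset$ and place $X$ on the list of waiting cubes.

**STEP 1** – *Selection*

If the list is empty, go to STEP 5. Otherwise remove a cube $A$ from it, and let $\ell$ be its level.

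**STEP 2** – *Fathoming*

If no $x\in A\cap\Omega$ satisfies $c_i^\ell(x)\le0$ for all $i$, return to STEP 1.

**STEP 3** – *Certification*

Write each shifted system of $A$ in the form $c_i(y)\le b_i$. If for each of them some $y\in A^+\cap\Omega$ satisfies $c_i^\ell(y)-b_i\le\epsilon_\ell$ for all $i$, accept $A$ and return to STEP 1.

**STEP 4** – *Partitioning*

Add $A$ to $\mathcal S$, place its $2^N$ children on the list, and return to STEP 1.

**STEP 5** – *Construction of the Complex*

Form the underestimators (10), determine which faces of cells meet $R$, and output $K$.

**THEOREM 5** *Under assumption (1), the procedure stops if and only if (S) is regular. When it stops:*

*(i) $Z$ is a strong deformation retract of $R$, and $K$ is homotopy equivalent to $Z$;*

*(ii) at most $(2N)^{O(N)}(1+|\mathcal S|)$ convex feasibility problems in $N$ variables have been solved;*

*(iii) with the interpolation hierarchy, at most $2^{O(N)}(1+|\mathcal S|)$ approximate evaluations of $f$ have been made.*

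**Proof:** By (9), an accepted cube is certified, and a partitioned cube is critical. If (S) is regular, Lemma 3 shows that only finitely many cubes are partitioned. A cube that contains a singular solution can be neither fathomed nor accepted, so in that case the partitioning never ends.

Suppose that the procedure stops. By Theorem 3(ii), $R$ misses every fathomed leaf. It is therefore covered by the accepted leaves, for which (4) holds. Theorems 1 and 4 give (i).

At most $1+2^N|\mathcal S|$ cubes are examined, each with at most $(2m+2)3^NN!$ problems. Together with Theorem 4 this gives (ii). Values of $f$ are needed only at the grid points in $A^+$ for examined cubes $A$, and at the vertices of the children of cubes in $\mathcal S^+$. This gives (iii). ■

The number of connected components and all integral homology groups of $Z$ can now be computed from $K$.

## 6. Computational Requirements

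The procedure is first compared with all competitors on one and the same system. Fix $\Omega,m,p$ and $\alpha$. A *competitor* is a deterministic procedure that learns about $f$ only through queries at points of $X$. It need not always stop. Whenever it stops on a system satisfying (1), it must report an integer equal to the number of path components of $Z$.

A *local query* may return any information determined by the germ of $f$ at the point, such as exact values and derivatives. An *approximate query* returns values and gradients with errors smaller than a positive tolerance chosen by the competitor. In that case the competitor must be correct for all admissible answers.

The proof below hides a perturbation between the query points. This is a standard device, used for instance-dependent bounds in Lipschitz optimization in [3].

**THEOREM 6** *Suppose that (S) satisfies $\|\nabla^2f_i\|\le\alpha$ on $X$ for all $i$.*

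*(i) If a competitor stops on (S) after $Q$ local queries, then each level has at most $(C N^3)^NQ$ critical cubes, where $C$ is an absolute constant.*

*(ii) If (S) is not regular, then no competitor that uses approximate queries stops on it.*

**Proof:** Let $A$ be critical. Take $x,\lambda,\xi$ from Lemma 2 and an index $i_0$ with $|\lambda_{i_0}|=1$. Write $z=y-x$ and $r=2000N^3\delta=20\Gamma\delta/\alpha$. Define

$$\omega^0(z)=\frac{\alpha r^2}6\Big(1-\big(1-|z|^2/r^2\big)_+^3\Big),\qquad\omega^1(z)=\frac{\alpha r^2}6 .$$

Both functions are $C^2$ with Hessian norm at most $\alpha$, and they agree for $|z|\ge r$.

Let $\kappa_i=f_i(x)$ for equations and $\kappa_i=\max\{f_i(x),0\}$ for inequalities, so that $|\kappa_i|\le\epsilon$. For $a=0,1$ put

$$\psi_i^a(y)=f_i[x](y)-\kappa_i\quad(i\ne i_0),\qquad\psi_{i_0}^a(y)=f_{i_0}[x](y)-\kappa_{i_0}+\lambda_{i_0}\omega^a(z).$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $\chi(z)=\chi_0\big(\ln(|z|/r)/\ln C_0\big)$, with $\chi(0)=1$. For a large enough absolute constant $C_0$,

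$$|\nabla\chi|\le\frac1{3|z|},\qquad\|\nabla^2\chi\|\le\frac1{3|z|^2}.$$

Define two new systems by $f^a=(1-\chi)f+\chi\psi^a$. They equal $\psi^a$ for $|z|\le r$, agree with each other for $|z|\ge r$, and equal $f$ for $|z|\ge C_0r$.

Both satisfy (1). This is clear for $|z|\le r$. For $|z|\ge r$ the function $\psi_i^a$ is affine, and

$$|\psi_i^a-f_i|\le\frac\alpha2|z|^2+\epsilon+\frac{\alpha r^2}6\le\alpha|z|^2,\qquad|\nabla(\psi_i^a-f_i)|\le\alpha|z| .$$

The product rule gives $\|\nabla^2f_i^a\|\le\alpha+2\alpha/3+\alpha/3=2\alpha$.

For $y\in\Omega$ with $|z|\le r$, (7) and (8) give

$$\lambda\cdot f^a(y)\ \ge\ \omega^a(z)-\Gamma\delta^2-\Gamma\delta r-(N+1)\epsilon\ \ge\ \omega^a(z)-\frac3{20}\alpha r^2 .$$

The right side is positive wherever $\omega^a=\alpha r^2/6$, whereas $\lambda\cdot f^a\le0$ at any solution. So system $1$ has no solution in the ball $|z|\le r$. System $0$ has none on the boundary of this ball, but it has the solution $x$. Its solution set is therefore that of system $1$ together with a separate nonempty piece. No integer can be the number of path components of both.

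(i) If no query lies within distance $C_0r$ of $x$, the competitor receives the same answers from $f$, $f^0$ and $f^1$. It then errs on $f^0$ or $f^1$. Hence every critical cube is within $C_0r$ of a query point. Each query point is this close to at most $(4000C_0N^3+2)^N$ cubes of the given level.

(ii) By Lemma 3 there are critical cubes of every level. As the level grows, $f^0$ and $f^1$ tend to $f$ in the $C^1$ norm. Any finite list of approximate answers for $f$ is thus eventually admissible for both, and a competitor that stopped would err on one of them. ■

Under the hypothesis of Theorem 6, the procedure therefore stops whenever any competitor with approximate queries does. Suppose that it reaches level $\ell^*$ and no further. With the interpolation hierarchy it then makes at most

$$(2N)^{O(N)}(1+\ell^*Q)$$

evaluations, where $Q$ is the number of local queries needed by the best competitor for that particular system.

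Nearly singular systems can require many levels. The next result is a smoothed estimate in the spirit of [7], and shows that such systems contribute little on average. It is proved in Appendix A.

**THEOREM 7** *Let (S) satisfy (1). Replace each $f_i(x)$ by $f_i(x)+a_i+b_i\cdot x$, where all the $a_i$ and all entries of the $b_i$ are independent and uniform on $[-\rho,\rho]$. Let*

$$L=\max\Big\{1,\ \alpha,\ 1/\rho,\ \rho\sqrt N+\max_{i,\ x\in X}|\nabla f_i(x)|\Big\},$$

*computed before the perturbation. Then the procedure stops with probability one, and*

$$\mathbb E\,|\mathcal S|\le\big(2N(m+p)L\big)^{O(N)}.$$

## 7. Examples

Two examples, both with $\Omega=X$, show that neither regularity nor uniformity of the partition can simply be omitted from Theorem 2.

**Example 1.** Consider $x^4=0$ on $[0,1]$, with $\alpha=6$. The only solution is singular. On the uniform grid of side $\delta$, no nonzero grid point lies in a relaxed region, because $q_B$ vanishes there. The midpoint $x$ of an interval does lie in one whenever $x^4\le3\delta^2/2$. The union of the regions thus has at least $\lfloor\delta^{-1/2}\rfloor$ components, and this number grows without bound under refinement.

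**Example 2.** Let $N=2$ and $\alpha=1$, let $\delta\le2^{-8}$ be a power of two, and consider the regular equation

$$x_2-\tfrac12-\delta^2/8=0 .$$

Partition the lower half of $X$ into squares of side $\delta$, and the upper half into squares of side $\delta/2$. None of these squares is critical, since $\eta+\epsilon$ is smaller than the side of each.

Let $B$ be a large square adjacent to the line $x_2=\frac12$. Let $s$ be the distance from its left side, and put $t=\frac12-x_2$. Then $R_B$ is given by

$$t+\delta^2/8\le s(\delta-s)+t(\delta-t).$$

It contains the midpoint of the top side of $B$ and misses the other three sides. The regions of the small squares miss the line $x_2=\frac12$, since their functions $q$ are at most $\delta^2/16$ there. Thus $R_B$ meets no other region and contains no solution. The union has at least $1/\delta$ false components, although $Z$ is a segment.

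The inequalities used are strict, so the effect persists under small nonlinear perturbations of the equation. It is caused by the jump in the underestimators, which (10) removes.

## 8. Summary and Conclusions

For a regular $C^2$ system, the αBB regions on a fine uniform dyadic grid were shown to have together the homotopy type of the solution set. On nonuniform partitions this can fail, and a hierarchical underestimator restores it. Whether a cube is small enough is decided locally, from the relaxations of at most $\max\{1,2m\}$ shifted systems.

Given a Hessian bound, the resulting procedure stops on exactly the regular systems. When that bound has a factor two to spare, the interpolation version is optimal in its number of evaluations among deterministic procedures with pointwise queries, up to $(2N)^{O(N)}$ times the number of levels. The conclusions concern homotopy type and not isotopy. The constants have not been optimized, and no computational experiments are reported.

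## Appendix A

### Proof of Theorem 7

In this appendix $f$ denotes the perturbed system. It satisfies (1) and $|\nabla f_i|\le L$. It suffices to bound the expected number of critical cubes. Let $P$ be the Euclidean projection onto $\Omega$.

Let $A$ be a critical cube of level $\ell$ with center $z$, and take $x,\lambda,\xi$ from Lemma 2. For $v=P(x-\xi)-x$, the projection inequality and (8) give

$$|v|^2\le-\xi\cdot v\le\Gamma\delta\max\{\delta,|v|\}.$$

Hence $|v|\le100N^3L\delta$.

Round the entries of $\lambda$ toward zero to multiples of $\delta$. The resulting vector $\nu$ has an entry $\nu_{i_0}=\pm1$ and at most $N$ other nonzero entries. Put $\zeta=\sum_i\nu_i\nabla f_i(z)$. Then $|x-z|\le\sqrt N\delta/2$ and

$$|\zeta-\xi|\le(N+1)(L+\alpha\sqrt N)\delta\le4N^2L\delta .$$

Let $M=105N^3L$. By (7) and the nonexpansiveness of $P$,

$$|\nu_if_i(z)|\le M\delta\quad\forall i,\qquad|z-P(z-\zeta)|\le M\delta. \tag{12}$$

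We now sum the probability of (12) over all centers $z$ of level $\ell$ and all vectors $\nu$ of the above form.

Fix $z$ and $\nu$. The second condition of (12) depends only on the $b_i$. Given the $b_i$, the values $f_i(z)$ are independent, with densities at most $L/2$. The first condition therefore has conditional probability at most

$$\prod_{i:\ \nu_i\ne0}\frac{ML\delta}{|\nu_i|}. \tag{13}$$

For the second condition we use the variable $w=z-\zeta$, as in Minty's parametrization of a monotone graph [15]. Since $|\nu_{i_0}|=1$, the vector $w$ has density at most $L^N$. It lies in a fixed cube $W$ of side $2(N+1)L+1\le5NL$. For each $w$, at most $(2M+1)^N$ centers are within $M\delta$ of $P(w)$. Integrating over $W$ gives

$$\sum_z\Pr\big(|z-P(z-\zeta)|\le M\delta\big)\le\big(5NL^2(2M+1)\big)^N. \tag{14}$$

It remains to sum (13) over $\nu$. There are at most $2(m+p)$ choices of $i_0$ and its sign, and that entry contributes the factor $ML\delta$. Every other nonzero entry has the form $\pm n\delta$ with $1\le n\le2^\ell$, and contributes $ML/n$. Since $\sum_{n\le2^\ell}1/n\le1+\ell$, the sum is at most

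$$2(m+p)ML\delta\,\big(1+2(m+p)ML(1+\ell)\big)^N .$$

Multiplying by (14), the expected number of critical cubes of level $\ell$ is at most

$$\big(2N(m+p)L\big)^{O(N)}(1+\ell)^N2^{-\ell}.$$

Finally,

$$\sum_{\ell\ge0}(1+\ell)^N2^{-\ell}\le N!\sum_{\ell\ge0}\binom{\ell+N}N2^{-\ell}=N!\,2^{N+1}.$$

Every member of $\mathcal S$ is critical, so the stated bound holds. In particular, $\mathcal S$ is finite with probability one. ■
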